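\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem*{Thm*}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Asm}[Thm]{Assumption}
\newtheorem{Rmk}[Thm]{Remark}

\def\cX{\mathcal X}\def\cU{\mathcal U}\def\cF{\mathcal F}
\def\cI{\mathcal I}\def\cK{\mathcal K}\def\cV{\mathcal V}\def\cE{\mathcal E}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\sm{\mathsf m}\def\ii{\mathrm i}\def\ve{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

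\title{The Critical Step-Size Ratio in Decentralized Bandit Learning\\ of Markov Perfect Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the decentralized bandit algorithm of H\"ofer and Soner for strongly monotone Markov games when each agent multiplies the common step sizes by its own constants. In static monotone games such constants are harmless. In Markov games, we show that a step-size ratio arbitrarily close to one can make the policies oscillate forever, although the game satisfies every hypothesis of the synchronized convergence theorem. We then determine how much heterogeneity a stronger contraction condition permits. If $\gamma<1$ is the coupling strength in that condition and the numbers of agents and states are bounded, the largest safe ratio is $\exp(\Theta(1/\gamma))$ as $\gamma\downarrow0$.
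\end{abstract}

\section{Introduction}

We consider agents who learn to play a discounted general-sum Markov game along one trajectory, using only the public state and their own rewards. H\"ofer and Soner \cite{HS} prove that a one-point gradient method, run together with a value update, converges almost surely to the unique stationary Markov perfect equilibrium (MPE). They assume strong monotonicity and a contraction condition $\kappa_h<1$. Their agents never communicate, yet all use the same step sizes, and they propose agent-dependent step sizes as an extension. We determine how far this extension can go in its mildest form, where the step sizes differ by constant factors.

The static theory suggests that nothing should go wrong. Since Rosen \cite{Rosen}, constant factors have been absorbed into a weighted Euclidean norm, in which gradient play still contracts. Chasnov \emph{et al.}~\cite{CRMB} study non-uniform learning rates in more general static games. For asynchronous updates, where the relative speeds change with time, Wang \emph{et al.}~\cite{WYZJ} replace monotonicity by a quasidominance condition.

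For Markov games, unequal step sizes or clocks are allowed by Maheshwari \emph{et al.}~\cite{MWPS} in potential games and by Yongacoglu, Arslan, and Y\"uksel \cite{YAY} in weakly acyclic games. The closest quantitative result is due to Sayin and Cetiner \cite{SC}. They prove that two-timescale fictitious play converges in zero-sum games when the discount factor is below the product of two step-size ratios, each normalized to be at most one. Arslantas \emph{et al.}~\cite{AYYS} extend this to families of best-response rules, and list non-zero-sum games and gradient dynamics as open directions. These papers give sufficient conditions only.

We show that the static intuition fails in the setting of \cite{HS}: the condition $\kappa_h<1$ tolerates no fixed ratio $\chi>1$ between step sizes. To quantify the loss, write that condition as $\gamma_h<1$, where $\gamma_h$ measures the coupling of policies and values. A weighted norm gives convergence when $\gamma_h\sqrt\chi<1$. This is exponentially far from the truth. We prove that the threshold lies at $\gamma_h\log\chi\asymp1$.

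The counterexamples combine two effects. With unequal step sizes, the response of the policies to jumps in the continuation values can overshoot, by a factor as large as $\pi^{-1}\log\chi$. Moreover, the policies determine how often each state is visited. The game can therefore arrange that certain values are updated only during an overshoot, and this update creates the next jump. For the matching convergence result, we measure errors in a seminorm that is invariant under time changes, and hence does not see the visit frequencies.

Several ingredients are classical. Uneven updating is known to produce cycles in single-agent policy iteration \cite{WB,Chen,OV}. In our examples it cannot do so alone, since the synchronized algorithm converges on the same games. The logarithm comes from the conjugate Fourier series of a square wave \cite{Zygmund}, and the feedback loop is a relay oscillator. Our seminorm is a modified $2$-variation. Its estimate uses chaining of Rademacher--Menshov type, in the spirit of the comparison between $p$-variation and Besov norms \cite{BP}. We pass to continuous time by the ODE method \cite{KY}.

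\subsection{Markov game and the Nash system}

We use the model of \cite{HS}. The state space $\cX$ is finite and the time step is $h>0$. Agent $i\in[N]$ has a compact convex action set $\cU^i\subset\R^{d_i}$ containing the ball of radius $\varrho_\star>0$ about the origin, and $\cU:=\prod_i\cU^i$. If $a\in\cU$ is played at $x$, the next state has law $\P(\cdot\mid x,a)$ and agent $i$ receives a reward with mean $hr^i(x,a)$. Its discount factor is $\beta^i\in(0,1)$. For $V:\cX\to\R^N$, put
$$
Q^i[V](x,a):=hr^i(x,a)+\beta^i\sum_y\P(y\mid x,a)V^i(y),
\qquad \Phi^i[V]:=\nabla_{a^i}Q^i[V].
$$
Under the assumptions below, stationary MPE are the solutions of the Nash system
\begin{equation}\label{eq:nash}
V^\star(x)=Q[V^\star](x,\alpha^\star(x)),\qquad
\ip{u-\alpha^\star(x)}{\Phi[V^\star](x,\alpha^\star(x))}\le0,
\qquad x\in\cX,\ u\in\cU.
\end{equation}

\subsection{Algorithm}

Agent $i$ keeps tables $\widehat\alpha^{i,n}$ and $\widehat V^{i,n}$. Besides the common sequences $(\eta_n,\lambda_n,\delta_n)$, it has a \emph{policy multiplier} $w_i>0$ and a \emph{value multiplier} $\omega_i>0$. We normalize $\min_iw_i=1$ and call $\chi:=\max_iw_i$ the \emph{step-size ratio}.

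\paragraph{Step 1. Perturb.} The agent draws a private direction $\Delta^i_n$ and plays
$A^i_n:=(1-\lambda_n)\widehat\alpha^{i,n}(X_n)+\delta_n\Delta_n^i$.

\paragraph{Step 2. Estimate.} From its reward $\mathfrak R^i_{n+1}$ and the new state, it computes
$$
\widetilde V^{i,n+1}:=\mathfrak R^i_{n+1}+\beta^i\widehat V^{i,n}(X_{n+1}),\qquad
\widehat D^{i,n+1}:=(d_i/\delta_n)\,\widetilde V^{i,n+1}\Delta_n^i.
$$

\paragraph{Step 3. Update.} It changes only the entries at $X_n$:
\begin{align*}
\widehat\alpha^{i,n+1}(X_n)&=\mathrm{Proj}_{\cU^i}\bigl(\widehat\alpha^{i,n}(X_n)+w_i\eta_n\widehat D^{i,n+1}\bigr),\\
\widehat V^{i,n+1}(X_n)&=(1-\omega_i\eta_n)\widehat V^{i,n}(X_n)+\omega_i\eta_n\widetilde V^{i,n+1}.
\end{align*}
When the multipliers do not depend on $i$, this is the algorithm of \cite{HS}.

\begin{Thm*}[Main result, informal]
Under the hypotheses of \cite{HS}, a ratio arbitrarily close to one can destroy convergence. Among games with coupling strength at most $\gamma$ and boundedly many agents and states, the largest ratio that guarantees convergence is $\exp(\Theta(1/\gamma))$.
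\end{Thm*}

\paragraph{Organization.} Section~\ref{sec:results} contains the precise statements. Section~\ref{sec:examples} presents two linear examples, and Section~\ref{sec:prelim} the preliminary lemmas. Section~\ref{sec:lower} turns the examples into games. Section~\ref{sec:upper} proves convergence.

\paragraph{Notation.} The Euclidean norm is $\|\cdot\|$, and $\|V\|_\infty:=\max_{i,x}|V^i(x)|$. The weighted norm $\|a\|_w^2:=\sum_i\|a^i\|^2/w_i$ satisfies $\|a\|_w^2\le\|a\|^2\le\chi\|a\|_w^2$. The imaginary unit is $\ii$.

\section{Assumptions and results}\label{sec:results}

\subsection{Assumptions on the game}

The following conditions are those of \cite{HS}. Every game in this paper satisfies them.

\begin{Asm}[Rewards]\label{asm:r}
Each $r^i(x,\cdot)$ is $C^1$, with $|r^i|\le C_r$ and $\|\nabla_ar^i\|\le L_r$. Realized rewards lie in $[-hC_r,hC_r]$. The map $F:=(\nabla_{a^i}r^i)_i$ is Lipschitz in $a$, and for some $\mu>0$,
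$$
\ip{F(x,a)-F(x,b)}{a-b}\le-\mu\|a-b\|^2 .
$$
\end{Asm}

Write $\beta_\star:=\max_i\beta^i$ and $M_\star:=hC_r/(1-\beta_\star)$.

\begin{Asm}[Transitions]\label{asm:p}
The kernel is $C^2$ in $a$, all its entries are at least $\zeta>0$, and its derivatives in the agents' actions obey
$$
\|D_i\P(\cdot\mid x,a)[v]\|_1\le hc_1\|v\|,\qquad
\|D^2_{ji}\P(\cdot\mid x,a)[v',v]\|_1\le h^2c_2\|v'\|\|v\|.
$$
Moreover, $\mu_h:=h(\mu-h\beta_\star NM_\star c_2)>0$.
\end{Asm}

With $L_\star:=h\beta_\star\sqrt Nc_1$ and $L_h:=hL_r+M_\star L_\star$, we define the \emph{coupling strength}
$$
\gamma_h:=\frac{L_hL_\star}{\mu_h(1-\beta_\star)} .
$$
The contraction condition $\kappa_h:=\beta_\star+L_hL_\star/\mu_h<1$ is equivalent to $\gamma_h<1$. Under it, \eqref{eq:nash} has a unique solution $(\alpha^\star,V^\star)$, and the synchronized algorithm converges to it almost surely \cite[Theorems 2.8 and 2.10]{HS}.

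\subsection{Assumptions on the algorithm}

Let $\cF_n$ be the history up to the observation of $X_n$.

\begin{Asm}[Observations and sequences]\label{asm:alg}
Given $\cF_n$, the directions $\Delta^i_n$ are independent and centered, have covariance $I/d_i$, and satisfy $\|\Delta_n^i\|\le1$. Given $\cF_n$ and $\Delta_n$, the next state has law $\P(\cdot\mid X_n,A_n)$ and the rewards have means $hr^i(X_n,A_n)$. The sequences are deterministic, $\eta_n$ is positive and non-increasing, $\omega_i\eta_n\le1$, and
$$
0<\delta_n\le\varrho_\star\lambda_n\le\varrho_\star,\qquad\lambda_n\to0,\qquad
\sum_n\eta_n=\infty,\qquad\sum_n\eta_n^2/\delta_n^2<\infty.
$$
The initial tables lie in $\mathcal T:=\{(\alpha,V):\alpha(x)\in\cU\text{ for all }x,\ \|V\|_\infty\le M_\star\}$.
\end{Asm}

This assumption is also in force throughout, and the tables then remain in $\mathcal T$. The counterexamples use the \emph{standard schedule}, which has the exponents of the rate theorem in \cite{HS}:
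\begin{equation}\label{eq:schedule}
\eta_n=(n+n_0)^{-1},\qquad\lambda_n=(n+n_0)^{-1/4},\qquad\delta_n=\varrho_\star\lambda_n.
\end{equation}
We say that the multipliers \emph{fail} on a game if, under \eqref{eq:schedule} and for all initial tables in a nonempty open subset of $\mathcal T$,
$$
\P\bigl(\widehat\alpha^n\text{ has no limit as }n\to\infty\bigr)\longrightarrow1\qquad\text{as }n_0\to\infty .
$$

\subsection{Main results}

The games in the first two theorems have five states, smooth rewards, a common discount factor, and kernels that are affine in the action. All agents use the same value multiplier.

\begin{Thm}[Failure at ratios close to one]\label{thm:small}
For every $\chi\in(1,2)$ and $h>0$, there is a game with $\kappa_h<1$ on which some multipliers with $w_i\in\{1,\chi\}$ fail.
\end{Thm}

\begin{Thm}[Failure at weak coupling]\label{thm:large}
Fix $h>0$ and $\beta\in(0,1)$. For every large $\chi$, there is a nine-agent game with discount factor $\beta$ and
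$$
\gamma_h\le\frac{3\pi+o(1)}{\beta\log\chi}\qquad(\chi\to\infty),
$$
on which some multipliers with $w_i\in\{1,\chi\}$ fail.
\end{Thm}

\begin{Thm}[Almost-sure convergence]\label{thm:conv}
Suppose that either $\gamma_h\sqrt\chi<1$ or
\begin{equation}\label{eq:log}
104\,N\sqrt{|\cX|}\,(7+\log_2\chi)\,\gamma_h\le1.
\end{equation}
Then $(\widehat\alpha^n,\widehat V^n)\to(\alpha^\star,V^\star)$ almost surely, for all value multipliers.
\end{Thm}

Condition \eqref{eq:log} does not involve the action dimensions, the Lipschitz constant of $F$, or $\zeta$.

Fix $N\ge9$ and $n_\cX\ge5$, and consider the games with $\gamma_h\le\gamma$, at most $N$ agents, and at most $n_\cX$ states. Let $\chi_\star(\gamma)$ be the supremum of those $\chi$ for which the algorithm converges almost surely on all these games whenever its ratio is at most $\chi$. Theorem~\ref{thm:conv} and Theorem~\ref{thm:large} with $\beta\uparrow1$ give the following.

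\begin{Cor}[Critical ratio]
We have
$$
\frac{\log2}{104\,N\sqrt{n_\cX}}\le\liminf_{\gamma\downarrow0}\gamma\log\chi_\star(\gamma)
\le\limsup_{\gamma\downarrow0}\gamma\log\chi_\star(\gamma)\le3\pi .
$$
\end{Cor}

\begin{Rmk}
When the other constants are fixed, $\gamma_h=O(h)$. Ratios up to $e^{c/h}$, for some $c>0$, are then safe for small $h$. We do not determine the best constant in the exponent. The counterexamples are specific to this algorithm. They use a small $\zeta$ and a large value multiplier. In Theorem~\ref{thm:large}, the action dimensions and the Lipschitz constant of $F$ also grow with $\chi$. The almost-sure convergence theorem of \cite{HS} restricts none of these quantities.
\end{Rmk}

\section{Two linear examples}\label{sec:examples}

An \emph{amplifier} with $m$ agents is a linear system with a scalar input $u$,
\begin{equation}\label{eq:amp}
\dot z^i=w_i\bigl(-z^i+(Sz)^i+u\,b^i\bigr),\qquad i\in[m],
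\end{equation}
together with a half-period $T>0$ and a unit vector $c$. We require $w_i\ge1$ and $\|b^i\|\le1$, and that $S$ be skew-symmetric with zero diagonal blocks. The \emph{output} is $\ip cz$.

The $\|\cdot\|_w$-distance between two solutions with the same input decays at least like $e^{-s}$. Hence the square wave $u(s)=\sgn\sin(\pi s/T)$ has a unique $2T$-periodic response $\bar z$, and $\bar z(s+T)=-\bar z(s)$. The \emph{gain} is the output at a switching time,
$$
G:=\ip c{\bar z(0)}.
$$
The next result is proved in Section~\ref{sec:lower}.

\begin{Prop}[From amplifiers to games]\label{prop:embed}
Take an amplifier with $m$ agents and gain $G>0$. Let $h>0$, $\beta\in(0,1)$, an integer $k\ge2$, and $N:=km+3$ be given, and let
$$
\gamma>\frac1{\beta G}\sqrt{\frac N{k-1}} .
$$
There is a five-state, $N$-agent game with discount factor $\beta$, smooth rewards, an affine kernel, and $\gamma_h\le\gamma$, on which some policy multipliers in $\{1,w_1,\dots,w_m\}$ and a common value multiplier fail.
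\end{Prop}

For instance, $\dot z=-z+u$ with $c=-1$ has gain $\tanh(T/2)$. Taking $T,k$ large and $\beta$ close to one shows that the constant $1$ in the condition $\gamma_h<1$ is optimal for the synchronized algorithm. To go below $1$, we need $G>\sqrt m$.

\begin{Lem}[Small overshoot]\label{lem:small}
For $1<\chi<2$, there is an amplifier with four agents, multipliers in $\{1,\chi\}$, and $G>2$.
\end{Lem}

\begin{proof}
For a large $\theta$, consider
$$
\dot y_1=-y_1-\theta p+u,\qquad\dot y_2=\chi(-y_2+\theta p+u),\qquad\dot p=-p+\theta(y_1-y_2).
$$
With $b=(1,1,0)$, this has the form $\dot z=\mathsf A(z-ub)$. The eigenvalues of $\mathsf A$ are $\sigma-1$, where
$$
\sigma^2(\sigma+\chi-1)+\theta^2\bigl((\chi+1)\sigma+\chi-1\bigr)=0 .
$$
As $\theta\to\infty$, one root tends to $-\frac{\chi-1}{\chi+1}$. The other two have a bounded sum and a product tending to $+\infty$. They are therefore non-real, and their real part tends to $-\frac\chi2\cdot\frac{\chi-1}{\chi+1}$. Since $\chi<2$, the non-real pair decays more slowly, say at rate $\lambda$.

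For a non-real root, right and left eigenvectors are
$$
\Bigl(-\frac\theta\sigma,\frac{\chi\theta}{\sigma+\chi-1},1\Bigr)
\qquad\text{and}\qquad
\Bigl(\frac\theta\sigma,\frac{-\theta}{\sigma+\chi-1},1\Bigr).
$$
In both, the first two entries have a nonzero sum because $\chi\ne1$. Consequently, $E:=e^{T\mathsf A}$ satisfies $\|E\|=O(e^{-\lambda T})$ and
$$
\ip b{Eb}=e^{-\lambda T}\bigl(C\cos(\nu T+\phi)+o(1)\bigr)\qquad(T\to\infty),
$$
with $C,\nu>0$. The identity $-\bar z(0)=\bar z(T)=b+E(\bar z(0)-b)$ gives $\bar z(0)=-b+2Eb+O(\|E\|^2)$. Choosing a large $T$ at which the cosine is $-1$, we obtain $-\ip b{\bar z(0)}>2$.

Now take a second copy $(y_1',y_2',p')$ and assign the blocks $(y_1,p')$, $(y_1',p)$, $y_2$, $y_2'$ to four agents. The diagonal blocks of $S$ vanish, and $c=-(b,b)/2$ gives $G>2$.
\end{proof}

\begin{Lem}[Logarithmic overshoot]\label{lem:large}
For large $\chi$, there is an amplifier with three agents, multipliers $(\chi,1,1)$, and $G=\pi^{-1}\log\chi+O(\log\log\chi)$.
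\end{Lem}

\begin{proof}
Put $\Gamma:=\log\chi$, $\Omega:=\Gamma^3$, $n:=\chi/\Omega$, and $T:=\pi/\Omega$. Let $l$ range over the odd integers in $[1,n]$, and set $\Omega_l:=l\Omega-\Gamma$. The three agents control $y$, $(p_l)_l$, and $(q_l)_l$, where
$$
\dot y=\chi\Bigl(-y-\sqrt{2\Gamma}\sum_lp_l+u\Bigr),\qquad
\dot p_l=-p_l-\Omega_lq_l+\sqrt{2\Gamma}\,y,\qquad
\dot q_l=-q_l+\Omega_lp_l .
$$
The output is $y$. Its transfer function is
$$
H(s)=\frac1{1+s/\chi+Z(s)},\qquad
Z(s):=\Gamma\sum_l\Bigl(\frac1{s+1-\ii\Omega_l}+\frac1{s+1+\ii\Omega_l}\Bigr).
$$
Take $s=\ii j\Omega$ with $j\ge1$ odd. If $j\le n$, one term of $Z$ equals $\Gamma/(1+\ii\Gamma)=-\ii+O(1/\Gamma)$. Every other denominator has modulus at least $|j\mp l|\Omega/2$. These other terms sum to $O(\Gamma\log n/\Omega)=O(1/\Gamma)$, uniformly in $j$. Thus
$$
H(\ii j\Omega)=\frac{1+\ii}2+O\Bigl(\frac jn+\frac1\Gamma\Bigr)\quad(j\le n),
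\qquad H(\ii j\Omega)=O\Bigl(\frac nj\Bigr)\quad(j>n).
$$
The square wave has the Fourier series $\frac4\pi\sum_{j\text{ odd}}j^{-1}\sin(j\Omega s)$. The series of the response converges absolutely, and
\[
G=\frac4\pi\sum_{j\text{ odd}}\frac{\Im H(\ii j\Omega)}j=\frac1\pi\log n+O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:small} and~\ref{thm:large}]
For the amplifier of Lemma~\ref{lem:small}, the bound in Proposition~\ref{prop:embed} tends to $2/G<1$ as $k\to\infty$ and $\beta\uparrow1$. For that of Lemma~\ref{lem:large} with $k=2$, we have $N=9$ and the bound is $3/(\beta G)$.
\end{proof}

\section{Preliminaries}\label{sec:prelim}

We begin with the estimates that we take from \cite[Lemmas 4.1 and 4.2]{HS}. They do not require $\kappa_h<1$.

\begin{Lem}[H\"ofer and Soner]\label{lem:HS}
If $\|V\|_\infty,\|V'\|_\infty\le M_\star$, then
\begin{gather*}
\ip{\Phi[V](x,a)-\Phi[V](x,b)}{a-b}\le-\mu_h\|a-b\|^2,\qquad
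|Q^i[V](x,a)-Q^i[V](x,b)|\le L_h\|a-b\|,\\
\|\Phi[V](x,a)-\Phi[V'](x,a)\|\le L_\star\|V-V'\|_\infty .
\end{gather*}
Moreover, $\|\E[\widehat D^{n+1}\mid\cF_n]-\Phi[\widehat V^n](X_n,\widehat\alpha^n(X_n))\|\le K(\delta_n+\lambda_n)$, where $K$ depends only on the game.
\end{Lem}

Let $\sm_\alpha$ be the invariant law of the chain under the policy $\alpha$, so that $\sm_\alpha(x)\ge\zeta$. A \emph{mean trajectory} is a Lipschitz path $(\alpha,V)$ in $\mathcal T$ such that, at almost every time and for all $i$, $x$, and $u\in\cU^i$,
\begin{gather}
\ip{\dot\alpha^i(x)-w_i\sm_\alpha(x)\Phi^i[V](x,\alpha(x))}{\alpha^i(x)-u}\le0,\label{eq:ode-a}\\
\dot V^i(x)=\omega_i\sm_\alpha(x)\bigl(Q^i[V](x,\alpha(x))-V^i(x)\bigr).\label{eq:ode-v}
\end{gather}
The first line is projected gradient ascent. Put $t_n:=\sum_{m<n}\eta_m$, and let $Y(t):=(\widehat\alpha^n,\widehat V^n)$ on $[t_n,t_{n+1})$.

\begin{Lem}[Tracking]\label{lem:track}
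Mean trajectories are uniformly Lipschitz and closed under locally uniform limits. Fix $H,\epsilon>0$, and call $t$ \emph{good} if $Y$ stays within $\epsilon$ of some mean trajectory on $[t,t+H]$.
\begin{enumerate}[(i)]
\item Almost surely, all sufficiently large $t$ are good.
\item Under \eqref{eq:schedule}, the probability that all $t\ge0$ are good tends to one as $n_0\to\infty$.
\end{enumerate}
\end{Lem}

The argument is standard and is given in Appendix~\ref{app}.

We now define the seminorm. Let $e$ be a non-negative function on the nondegenerate compact intervals of $\R$. A \emph{family} is a finite set of such intervals with disjoint interiors. With $J:=6+\lceil\log_2\chi\rceil$, put
$$
\|e\|_\cI:=\Bigl(\sum_{I\in\cI}e(I)^2\Bigr)^{1/2},\qquad
\Var_M(e):=\sup_{|\cI|\le M}\|e\|_\cI,\qquad
[e]:=\sup_{M\ge1}M^{-1/J}\Var_M(e),
$$
where $\cI$ runs over families. We regard a path $f$ as the interval function $f([s,t]):=\|f(t)-f(s)\|$. The quantity $[\,\cdot\,]$ is monotone, obeys Minkowski's inequality, and is invariant under increasing homeomorphisms of $\R$. Also,
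\begin{equation}\label{eq:max}
\bigl[\max_{l\le n}e_l\bigr]\le\sqrt n\,\max_{l\le n}[e_l].
\end{equation}
The following lemma improves the factor $\sqrt\chi$ lost between the two norms to $O(\log\chi)$.

\begin{Lem}[Logarithmic gain]\label{lem:gain}
Let $a$ be a bounded Lipschitz path of joint actions on $\R$, and set $E([s,t]):=\|a(t)-a(s)\|_w^2$. Let $e$ be Borel with $[e]<\infty$. Suppose that, for every interval $I$ and almost every $r$,
\begin{equation}\label{eq:diss}
\frac{\dd}{\dd r}E(I+r)\le-a(I+r)^2+e(I+r)^2 .
\end{equation}
Then $[a]\le103\,J\,[e]$.
\end{Lem}

\begin{proof}\leavevmode
\paragraph{Step 1: Energy bounds.}
Since $E$ is bounded and $E(I)\le a(I)^2$, Gronwall's inequality gives
\begin{equation}\label{eq:gron}
E(I)\le\int_0^\infty\exp(-r)\,e(I-r)^2\,\dd r .
\end{equation}
Hence $\sum_{I\in\cI}E(I)\le\Var_M(e)^2$ for every family with $|\cI|\le M$. In particular, $[a]\le\sqrt\chi\,[e]<\infty$. Summing \eqref{eq:diss} over the family and integrating, we also obtain
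\begin{equation}\label{eq:avg}
\int_{-1}^1\sum_{I\in\cI}a(I+r)^2\,\dd r\le3\Var_M(e)^2 .
\end{equation}

\paragraph{Step 2: Adapted grids.}
Fix a family $\cI$ with $|\cI|\le M$. Let $n_k$ count its endpoints in the window $[k,k+1)$, with multiplicity, and discard the windows with $n_k=0$. At level $j\in\{0,\dots,2J\}$, cut window $k$ into
$$
m_{k,j}:=2^j\lceil2^{-J}n_k\rceil
$$
equal half-open cells. Let $a_j$ be the step function of the cell averages of $a$. Each level has at most $M':=2^{2J+1}M$ cells, and
$$
B:=\Var_{M'}(e)\le5M^{1/J}[e].
$$
Call an interval of $\cI$ \emph{crossing} at a given level if its endpoints lie in different cells. A cell contains at most two endpoints of crossing intervals. We estimate the terms of
$$
a=a_0+\sum_{j=1}^{2J}(a_j-a_{j-1})+(a-a_{2J}).
$$

\paragraph{Step 3: Intermediate levels.}
On two sibling cells of level $j$, the function $a_j-a_{j-1}$ equals plus or minus half the difference of their averages. By Jensen's inequality, the sum of its squared norms over all cells is at most
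$$
\frac12\sum_km_{k,j}\int_k^{k+1}\|a(t+1/m_{k,j})-a(t)\|^2\,\dd t\le\frac32B^2 .
$$
The last step is \eqref{eq:avg} for the family of all level-$j$ cells: under shifts in $[-1,1]$, the left endpoint of each cell sweeps its whole window. Only crossing intervals contribute to the increments, so $\|a_j-a_{j-1}\|_\cI^2\le6B^2$.

\paragraph{Step 4: Finest level.}
Write $m_k:=m_{k,2J}$, so that $m_k\ge\chi n_k$. Let $I_k$ maximize $a(I)$ among the intervals $I\subset[k,k+1]$ of length at most $1/m_k$. By \eqref{eq:gron},
\begin{align*}
\|a-a_{2J}\|_\cI^2&\le2\sum_kn_k\,a(I_k)^2\le2\sum_km_kE(I_k)\\
&\le2\sum_{i=0}^\infty\exp(-i)\int_0^1\sum_k\sum_{l=0}^{m_k-1}e\Bigl(I_k-i-\frac{l+r}{m_k}\Bigr)^2\dd r .
\end{align*}
For fixed $i,r,k$, these intervals have disjoint interiors and lie in $[k-i-1,k-i+1]$. The even and the odd $k$ therefore give two families of size at most $M'$. Thus $\|a-a_{2J}\|^2_\cI\le4B^2/(1-\exp(-1))\le7B^2$.

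\paragraph{Step 5: Coarsest level.}
Let $\psi_r(t)$ be the point at relative position $r\in[0,1)$ in the level-$0$ cell of $t$. Then $\psi_r$ is non-decreasing and $a_0=\int_0^1a\circ\psi_r\,\dd r$.

Call window $k$ \emph{crowded} if $n_k>2^J$. The crowded windows contain at most $2^{2-J}M$ cells of level $0$. Hence at most $2^{3-J}M$ crossing intervals have an endpoint in one of them. By Minkowski's inequality, these contribute at most $\Var_{2^{3-J}M}(a)$ to $\|a_0\|_\cI$. At both endpoints of every other crossing interval, $\psi_r(t)=\lfloor t\rfloor+r$. By Jensen's inequality and \eqref{eq:avg}, those intervals contribute at most $\sqrt3B$.

\paragraph{Step 6: Conclusion.}
Since $J\ge6$, we have $2J\sqrt6+\sqrt7+\sqrt3\le6J$. Therefore
$$
\Var_M(a)\le\Var_{2^{3-J}M}(a)+6JB\le M^{1/J}\bigl(2^{-1/2}[a]+30J[e]\bigr).
$$
Divide by $M^{1/J}$, take the supremum, and use $[a]<\infty$.
\end{proof}

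\section{Non-convergence proof}\label{sec:lower}

The game runs the amplifier in two \emph{working} states $\pm1$. Its input is stored in the values of two \emph{memory} states $\pm2$. The memory is rarely visited, except when a timer causes one agent to open a gate at the \emph{hub} state $0$.

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
We choose four small positive parameters in the order $\rho,\iota,\theta,\ve$, with $\theta\le\iota\le1/8$. The symbols $O(\ve^j)$, $o(1)$, and $\asymp$ refer to $\ve\downarrow0$ with the other parameters fixed. Constants in $O(\iota)$ do not depend on $\iota,\theta,\ve$.

\paragraph{Step 1: Copies and timer.}
Take $k$ uncoupled copies of the amplifier, and put $\Omega:=\pi/T$. Add two timer agents with multiplier $1$ and scalar coordinates obeying
$$
\dot p=-p-\Omega q+u,\qquad\dot q=-q+\Omega p.
$$
The result is a system of the form \eqref{eq:amp} with $N-1$ agents, for which we keep the notation $z,S,b,\bar z$. We now allow each agent its own input $u^i$. The complex coordinate $\tau(z):=(1-\ii\Omega)(p+\ii q)$ satisfies
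\begin{equation}\label{eq:timer}
\dot\tau=(\ii\Omega-1)(\tau-u),
\end{equation}
where $u$ is the input of the $p$-agent. Solving this equation gives $\tau(\bar z(0))=-\coth(T/2)<-1$ and $\Re\tau(\bar z(\pm T/2))=\pm1$.

For $i<N$, let $\ell^i(z)$ be the average output of $k-1$ copies that do not contain agent $i$. Then $\ell^i$ does not depend on $z^i$, its gradient has norm $(k-1)^{-1/2}$, and $\ell^i(\bar z(0))=G$. By the hypothesis on $\gamma$, there are $G'\in(0,G)$ and a smooth odd function $\sigma:\R\to[-1,1]$ such that
\begin{equation}\label{eq:sigma}
\sigma=1\ \text{ on }[G',\infty),\qquad\|\sigma'\|_\infty<\beta\gamma\sqrt{(k-1)/N}.
\end{equation}
Choose $\rho$ so that
\begin{equation}\label{eq:rho}
\|z-\bar z(0)\|_w\le\rho\quad\Longrightarrow\quad\Re\tau(z)<-1\ \text{ and }\ \ell^i(z)>G'\text{ for all }i<N .
\end{equation}
By contraction, there is $R$ such that all coordinates stay in $(-R,R)$ along any solution that has $|u^i|\le2$ and starts within $\|\cdot\|_w$-distance $\rho+1$ of the orbit $\bar z$.

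\paragraph{Step 2: The game.}
The joint action is $a=\ve^4(z,g)$. Each coordinate of $z$ ranges over $[-R,R]$. Agent $N$ has multiplier $1$ and controls the gate $g\in[-\theta,\theta]$. Extend $S$ by zero to this coordinate.

Fix a smooth even $\psi:\R\to[-1,1]$ equal to $1$ on $[-1,1]$ and to $-1$ outside $(-2,2)$. On $\cX=\{0,\pm1,\pm2\}$, define
$$
r^i(x,a):=-\tfrac12\|a^i\|^2+\ip{a^i}{(Sa)^i}+\ve^4\,\frac{1-\beta}{h\beta^2}\,\varphi^i(x,z),
$$
where
$$
\varphi^i(\pm1,z):=\pm\sigma(\ell^i(z))\quad(i<N),\qquad
\varphi^N(1,z):=8\theta\,\psi(\Im\tau(z)/\iota),
$$
and $\varphi^i(x,z):=0$ in all other cases. Rewards are observed without noise.

Every transition between distinct states has probability $\ve^8$ plus the amount listed below, if any. Here $R':=\max|\ip bz|$ over the action set. The remaining mass stays at the current state.
$$
\begin{array}{l|l}
\text{transition}&\text{additional probability}\\\hline
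x\to0,\quad x\in\{1,-1\}&\ve\\
x\to\pm2,\quad x\in\{1,-1\}&\tfrac12h\ve^4(R'\pm\ip bz)\\
\pm2\to\pm1&1-\ve\\
0\to1&h\ve^4(1+g/4)\\
0\to-1&h\ve^4\\
0\to\pm2&h\ve^5(\theta+g)
\end{array}
$$
For small $\ve$, Assumption~\ref{asm:p} holds with $c_1=1$, $c_2=0$, and $\zeta=\ve^8$. Neither $(Sa)^i$ nor $\varphi^i$ depends on $a^i$. Hence $F(x,a)=-a+Sa$, so $\mu=1$ and $\mu_h=h$.

Take $\theta$ so small that $\|\nabla_z\varphi^N\|\le\|\sigma'\|_\infty/\sqrt{k-1}$. We may then use
$$
C_r=\ve^4\frac{1-\beta}{h\beta^2}+O(\ve^8),\qquad
hL_r=\frac{(1-\beta)\|\sigma'\|_\infty}{\beta^2\sqrt{k-1}}+o(1).
$$
Since $L_\star=h\beta\sqrt N$ and $M_\star=o(1)$, \eqref{eq:sigma} gives
$$
\gamma_h=\frac{\|\sigma'\|_\infty}\beta\sqrt{\frac N{k-1}}+o(1)<\gamma .
$$
Every agent uses the value multiplier $\ve^{-3}$.

\paragraph{Step 3: Mean trajectories.}
From now on, $z_\pm$ denotes the $z$-entry of the policy at state $\pm1$, and $g$ its gate entry at the hub. Put $v:=\beta\ve^{-4}V$. On $\mathcal T$ we have $\|v\|_\infty\le1/\beta+o(1)$.

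The balance equations for $\sm=\sm_\alpha$ include
\begin{align*}
(1+o(1))\,\sm(\pm2)&=h\ve^5(\theta+g)\,\sm(0)+O(\ve^4)\bigl(\sm(1)+\sm(-1)\bigr)+O(\ve^8),\\
(1+o(1))\,\ve\,\sm(1)&=h\ve^4(1+g/4)\,\sm(0)+(1-\ve)\,\sm(2)+O(\ve^8),
\end{align*}
and the analogous equation at $-1$, without $g/4$. They give, in turn, $\sm(\pm2)=O(\ve^4)$, $\sm(\pm1)=O(\ve^3)$, and $\sm(0)=1+o(1)$. Substituting back,
\begin{gather*}
\sm(\pm2)=(1+o(1))\,h\ve^5(\theta+g)+O(\ve^7),\\
\sm(1)=h\ve^3(1+g/4+o(1)),\qquad\sm(-1)=h\ve^3(1+o(1)).
\end{gather*}

We use the clock $\dd s=h\,\sm(1)\,\dd t$. At the working states, for $i<N$,
$$
\Phi^i=h\ve^4\bigl(-z^i+(Sz)^i+u^ib^i\bigr),\qquad u^i:=\tfrac12\bigl(v^i(2)-v^i(-2)\bigr).
$$
Thus, away from the boundary, $z_+$ solves \eqref{eq:amp} with the inputs $u^i$. So does $z_-$, up to the speed factor $\sm(-1)/\sm(1)=1+O(\iota)$. The gate moves in $[-\theta,\theta]$, with a speed factor $\asymp\ve^{-3}$, along the projected drift
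\begin{equation}\label{eq:gate}
-g+\tfrac14\bigl(v^N(1)-v^N(0)\bigr)+O(\ve).
\end{equation}

Say that $f$ \emph{relaxes to} $f_*$ at rate $\lambda\ge0$ if $\dot f=\lambda\,(f_*-f+O(\ve))$. Both $f_*$ and $\lambda$ may vary in time. While $f_*$ stays in an interval, the distance from $f$ to that interval decays at rate $\lambda$, up to an error $O(\ve)$. Equation \eqref{eq:ode-v} now reads as follows.
\begin{itemize}
\item $v^i(0)$ relaxes to $0$, and $v^i(\pm1)$ relaxes to $\varphi^i(\pm1,z_\pm)/\beta$, at rates of order at least $\ve^{-3}$.
\item $v^i(\pm2)$ relaxes to $\beta v^i(\pm1)$. The rate is $\asymp\ve^{-1}$ if $g=\theta$, and is $O(\ve)$ if $g\le-\theta+\ve^2$. We call the gate \emph{open} and \emph{closed} in these two cases.
\end{itemize}

\paragraph{Step 4: Half a cycle.}
For $\varsigma\in\{1,-1\}$, let $\cK_\varsigma\subset\mathcal T$ be the nonempty compact set defined by
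\begin{gather*}
\|z_\pm-\bar z(\varsigma T/2)\|_w\le\rho,\qquad\Re\tau(z_+)=\varsigma,\qquad
|v^i(\pm2)\mp\varsigma|\le\iota\quad(i<N),\\
g=-\theta,\qquad v^N(1)\le-6\theta,\qquad|v^N(0)|\le\theta .
\end{gather*}
Measure distances between tables by the maximum norm of the scaled entries $(z,g,v)$. We claim that every mean trajectory starting within $\ve^2$ of $\cK_{-1}$ lies in $\cK_1$ after an $s$-time of $T+O(\iota)$.

Let it start at $s=-T/2$, and consider $s\le T$. By Step 3, throughout this period
$$
|v^N(0)|\le\theta+o(1),\qquad|u^i|\le1+2\iota .
$$
In particular, $z_\pm$ never reach the boundary. The drift \eqref{eq:gate} is at most $-\theta/5$ if $v^N(1)\le-6\theta+\ve^2$, and at least $\theta/5$ if $v^N(1)\ge6\theta$.

Let $z^\circ_\pm$ solve \eqref{eq:amp} with input $\sgn s$, starting from the entries of a nearest point of $\cK_{-1}$. By contraction,
\begin{equation}\label{eq:ref}
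\|z_\pm^\circ(s)-\bar z(s)\|_w\le\rho\,e^{-(s+T/2)} .
\end{equation}
Initially $\tau(z_+^\circ)+1$ is purely imaginary. By \eqref{eq:timer}, $-A:=\tau(z_+^\circ(0))$ is therefore real, and
\begin{equation}\label{eq:reftau}
\tau(z_+^\circ(s))=\sgn s-(A+\sgn s)\,e^{(\ii\Omega-1)s}.
\end{equation}
By \eqref{eq:rho} and compactness, $A-1$ lies between two positive constants. We write $\tau(s):=\tau(z_+(s))$ and follow the trajectory through three phases.

\medskip\noindent\emph{Before the switch.}
Let $s_1$ be the first time at which $\Im\tau=2\iota$. Until then, $v^N(1)$ relaxes to $-8\theta/\beta$. The gate stays closed, the memory values move by $O(\ve)$, and $u^i=-1+O(\iota)$. Hence
$$
\Im\tau(s)=-(A-1)e^{-s}\sin\Omega s+O(\iota),\qquad s\le s_1\wedge T.
$$
The main term is positive on $[-T/2,0)$ and has a simple zero at $0$. So $s_1=O(\iota)$, and $z_\pm(0)=z_\pm^\circ(0)+O(\iota)$.

\medskip\noindent\emph{During the switch.}
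The speeds of $z_\pm$ are bounded independently of $\iota,\theta,\ve$. By \eqref{eq:rho}, there is thus $s_0\in(0,T/4)$, independent of these three parameters, such that on $[-s_0,s_0]$ we have $\ell^i(z_\pm)>G'$, and
$$
\frac{\dd}{\dd s}\Im\tau=-\Im\tau+\Omega(\Re\tau-u)
$$
lies between two negative constants. It follows that $\Im\tau$ reaches $-2\iota$ at a time $s_2=O(\iota)$. On the way, it spends a time of order $\iota$ in $[-\iota,\iota]$. During that passage the following events occur in succession, each within time $o(1)$:
\begin{enumerate}[(a)]
\item $v^N(1)\ge6\theta$, and $v^i(\pm1)=\pm1/\beta+o(1)$ for $i<N$;
\item the gate opens;
\item $v^i(\pm2)=\pm1+o(1)$ for $i<N$.
\end{enumerate}
Property (c) persists until $s_0$, whatever the gate does, because $\sigma(\ell^i(z_\pm))=1$. After $s_2$, the target of $v^N(1)$ is again $-8\theta/\beta$. Hence $v^N(1)\le-6\theta$ and $g=-\theta$ by the time $s_2+o(1)<s_0$.

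\medskip\noindent\emph{After the switch.}
These two relations hold as long as $\Im\tau\le-2\iota$. So does (c), since the gate is closed. Up to any such time, $\int_{-T/2}^s|u^i(r)-\sgn r|\,\dd r=O(\iota)$, and therefore $z_\pm=z_\pm^\circ+O(\iota)$. The imaginary part of \eqref{eq:reftau} is negative and bounded away from zero on $[s_0,3T/4]$. For small $\iota$, this phase thus lasts at least until $3T/4$.

The real part of \eqref{eq:reftau} crosses $1$ transversally at $T/2$. Hence $\Re\tau(s_3)=1$ for some $s_3=T/2+O(\iota)$. By \eqref{eq:ref},
$$
\|z_\pm(s_3)-\bar z(T/2)\|_w\le\rho e^{-T}+O(\iota)\le\rho
$$
for small $\iota$. At that time also $v^N(0)=o(1)$. All conditions defining $\cK_1$ hold, and the claim follows.

The relations of Step 3 are unchanged when $z_\pm$ and $(v^i)_{i<N}$ change sign. The claim therefore also holds with $\cK_1$ and $\cK_{-1}$ interchanged.

\paragraph{Step 5: Conclusion.}
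In the original clock, a passage takes a time between $T/(2h)$ and $H:=2T/(h\zeta)$. Apply Lemma~\ref{lem:track}(ii) with this $H$ and accuracy $\ve^2/2$ in the scaled distance. Suppose that all times are good and that $Y(t)$ is within $\ve^2/2$ of $\cK_{-\varsigma}$. The tracking trajectory then starts within $\ve^2$ of $\cK_{-\varsigma}$. When it reaches $\cK_\varsigma$, the path $Y$ is within $\ve^2/2$ of that set.

By induction, tables started in the open $\ve^2/2$-neighborhood of $\cK_{-1}$ visit both neighborhoods infinitely often. The linear function $\Re\tau(z_+)$ of the policy is then alternately near $1$ and near $-1$, so $\widehat\alpha^n$ has no limit.
\end{proof}

\section{Convergence proof}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Either hypothesis implies $\gamma_h<1$, so \eqref{eq:nash} has a unique solution. By Lemma~\ref{lem:track}(i) and a diagonal argument, almost surely every limit point of the tables lies on a mean trajectory defined on all of $\R$. We fix such a trajectory $(\alpha,V)$ and show that it equals $(\alpha^\star,V^\star)$.

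\paragraph{Step 1: Local clocks.}
Fix $x$, and write $a:=\alpha(x)$ in the clock $\dd s=\mu_h\sm_\alpha(x)\,\dd t$. This time change is bi-Lipschitz. Let $(a',V')$ be either a shift of $(a,V)$ in this clock or the constant $(\alpha^\star(x),V^\star)$. Test \eqref{eq:ode-a} for $a$ with $a'$ and conversely, divide by $w_i$, and sum over $i$. Lemma~\ref{lem:HS} and Young's inequality give
\begin{equation}\label{eq:pair}
\frac{\dd}{\dd s}\|a-a'\|_w^2\le\frac2{\mu_h}\ip{\Phi[V](x,a)-\Phi[V'](x,a')}{a-a'}
\le-\|a-a'\|^2+\frac{L_\star^2}{\mu_h^2}\|V-V'\|_\infty^2 .
\end{equation}
Next fix $i$ as well, and put $U:=Q^i[V](x,\alpha(x))$. In the clock $\dd s=\omega_i\sm_\alpha(x)\,\dd t$, boundedness and \eqref{eq:ode-v} give
\begin{equation}\label{eq:conv}
V^i_s(x)=\int_0^\infty e^{-r}U_{s-r}\,\dd r .
\end{equation}

\paragraph{Step 2: The case $\gamma_h\sqrt\chi<1$.}
Let $\cE:=\sup_t\|V_t-V^\star\|_\infty$. By \eqref{eq:pair}, $\|\alpha(x)-\alpha^\star(x)\|\le\sqrt\chi L_\star\cE/\mu_h$ at all times. Then \eqref{eq:conv} and Lemma~\ref{lem:HS} give $\cE\le\beta_\star\cE+(1-\beta_\star)\gamma_h\sqrt\chi\,\cE$. So $\cE=0$ and $\alpha=\alpha^\star$. In the remaining steps we assume \eqref{eq:log}.

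\paragraph{Step 3: Policy variation.}
Fix $H\in(0,\infty]$, and freeze the trajectory outside $[-H,H]$ at its endpoint values. In this step and the next, $(\alpha,V)$ denotes the frozen path. Set
$$
\cV_H:=\max_{i,x}\,[V^i(x)],\qquad e_V([s,t]):=\|V_t-V_s\|_\infty .
$$
For finite $H$, the path has finite total variation, so $\cV_H<\infty$. For $H=\infty$, the estimates below apply once $\cV_\infty<\infty$ is known. By \eqref{eq:max}, $[e_V]\le\sqrt{N|\cX|}\,\cV_H$. We write $K$ for constants that are independent of finite $H$ and vanish for $H=\infty$.

By \eqref{eq:pair}, the path $\alpha(x)$ satisfies \eqref{eq:diss} in its local clock, with
$$
e(I):=\frac{L_\star}{\mu_h}e_V(I)+K\one_{\{I\text{ contains one of the two freezing times}\}} .
$$
The second term suffices on the exceptional intervals because the path is bounded and Lipschitz. A family contains at most four such intervals. Lemma~\ref{lem:gain} and invariance under time changes yield
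\begin{equation}\label{eq:polvar}
[\alpha(x)]\le103\,J\,\frac{L_\star}{\mu_h}\sqrt{N|\cX|}\;\cV_H+K .
\end{equation}

\paragraph{Step 4: Value variation.}
Formula \eqref{eq:conv} holds for the frozen path after $U$ is replaced by $V^i(x)$ outside $[-H,H]$. This adds to $U$ a step function with two bounded jumps. Minkowski's inequality therefore gives $[V^i(x)]\le[U]+K$.

Strong monotonicity and $\|F\|\le\sqrt NL_r$ imply $\operatorname{diam}\cU\le2\sqrt NL_r/\mu\le2\sqrt NL_h/\mu_h$. Hence, for $a\in\cU$,
$$
\beta^i\|\P(\cdot\mid x,a)-\P(\cdot\mid x,0)\|_1\le L_\star\|a\|\le2\sqrt N(1-\beta_\star)\gamma_h .
$$
Together with Lemma~\ref{lem:HS}, this gives
\begin{align*}
|U_t-U_s|\le{}&L_h\|\alpha_t(x)-\alpha_s(x)\|+\beta_\star\sum_y\P(y\mid x,0)\,|V_t^i(y)-V_s^i(y)|\\
&+2\sqrt N(1-\beta_\star)\gamma_h\,e_V([s,t]).
\end{align*}
The weights in the sum are constant in time and add up to one. Taking seminorms, using \eqref{eq:polvar}, and maximizing over $i$ and $x$, we find
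\begin{equation}\label{eq:loop}
\cV_H\le\bigl(\beta_\star+(1-\beta_\star)q\bigr)\cV_H+K,\qquad
q:=\gamma_h\sqrt{N|\cX|}\,\bigl(103J+2\sqrt N\bigr).
\end{equation}

\paragraph{Step 5: Conclusion.}
Since $6\le J\le7+\log_2\chi$, condition \eqref{eq:log} implies $q<1$. Thus \eqref{eq:loop} bounds $\cV_H$ uniformly over finite $H$. Every family lies in some $[-H,H]$, so $\cV_\infty<\infty$. We may now use \eqref{eq:loop} with $H=\infty$ and $K=0$, which gives $\cV_\infty=0$. By \eqref{eq:polvar}, the policies are constant as well. Since $\sm_\alpha>0$, a constant solution of \eqref{eq:ode-a}--\eqref{eq:ode-v} solves \eqref{eq:nash}.
\end{proof}

\appendix
\section{Proof of the tracking lemma}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Let $\mathcal M_n$ be the vector martingale whose increments are the following variables, for all $i$ and $x$, minus their conditional means given $\cF_n$:
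$$
\eta_n\one_{\{X_n=x\}}\Bigl(\widehat D^{i,n+1},\ \ip{\widehat\alpha^{i,n}(x)}{\widehat D^{i,n+1}},\ \widetilde V^{i,n+1}\Bigr),
\qquad\eta_n\one_{\{X_{n+1}=x\}} .
$$
The increments are bounded by $K\eta_n/\delta_n$. Put
$$
\mathsf e_m:=\sup_{n\ge m}\bigl(\|\mathcal M_n-\mathcal M_m\|+\eta_n+\lambda_n\bigr)+\sum_{n\ge m}\eta_n^2/\delta_n^2 .
$$
Martingale convergence gives $\mathsf e_m\to0$ almost surely. Under \eqref{eq:schedule}, Doob's inequality gives $\mathsf e_0\to0$ in probability as $n_0\to\infty$. It therefore suffices to show that all $t\ge t_m$ are good once $\mathsf e_m$ is below a positive threshold, depending only on the game, the multipliers, $H$, and $\epsilon$.

Suppose not. After shifting time, we obtain a sequence of interpolated paths $(\alpha,V)$ on $[0,H]$, with $\mathsf e_m\to0$, each at distance at least $\epsilon$ from all mean trajectories. Let $p_r(x)$ interpolate $\one_{\{X_n=x\}}$, and let $\Phi^i_r,Q^i_r$ be evaluated at $V_r$ and $(x,\alpha_r(x))$. Uniformly in $s\le t$ and $u\in\cU^i$,
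\begin{gather*}
\|\alpha_t^i(x)-u\|^2\le\|\alpha_s^i(x)-u\|^2+2w_i\int_s^tp_r(x)\ip{\alpha^i_r(x)-u}{\Phi^i_r}\,\dd r+o(1),\\
V_t^i(x)=V_s^i(x)+\omega_i\int_s^tp_r(x)\bigl(Q_r^i-V_r^i(x)\bigr)\dd r+o(1),\\
\int_s^t\Bigl(p_r(y)-\sum_xp_r(x)\,\P(y\mid x,\alpha_r(x))\Bigr)\dd r=o(1).
\end{gather*}
The first line follows by expanding the square in the policy update. It uses non-expansiveness of the projection, the bias bound of Lemma~\ref{lem:HS}, and $\|\widehat D^{n+1}\|\le K/\delta_n$. The other two use $\|A_n-\widehat\alpha^n(X_n)\|\le K\lambda_n$. The third also uses summation by parts: since $\eta_n$ is non-increasing, sums of $\eta_n(\one_{\{X_{n+1}=y\}}-\one_{\{X_n=y\}})$ over consecutive indices $n\ge m$ are bounded by $2\eta_m$ in absolute value.

The first line with $u=\alpha^i_s(x)$ and the second line give asymptotic equicontinuity. Along a subsequence, $(\alpha,V)$ converges uniformly and $p$ converges weakly-$*$ in $L^\infty$. The limit satisfies the three relations without error terms. The third gives $p_r=\sm_{\alpha_r}$ for almost every $r$. By the first, $D:=\sup_{r\in[s,t]}\|\alpha^i_r(x)-\alpha^i_s(x)\|$ satisfies $D^2\le K(t-s)D$, so the limit is Lipschitz. Differentiating gives \eqref{eq:ode-a}--\eqref{eq:ode-v}, a contradiction.

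Every mean trajectory satisfies the three relations exactly, with $p=\sm_\alpha$. The same argument thus gives the uniform Lipschitz bound and closedness under limits.
\end{proof}

\end{document}
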